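# Spherical k-means finds the topics: a Dirichlet simplex mean width theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric algorithms for topic modeling cluster documents by their angle about the center of the corpus, and read the cluster directions as topic directions. We prove that, for whitened documents with symmetric Dirichlet proportions, the topic directions are the unique global optimum of weighted spherical k-means. The result holds for every concentration parameter $\alpha$ once the number of topics $K$ exceeds an absolute constant, and for every $K$ when $\alpha$ is small or large. Its limit as $\alpha\to\infty$ is the recently settled simplex mean width conjecture. The main tool is a sharp comparison of gamma and Gaussian measures over all convex bodies. For $\alpha\le1$, a penalized objective also recovers the number of topics.

## 1 Introduction

The Conic Scan-and-Cover algorithm of Yurochkin, Guha and Nguyen (2017) scans for topics with cones aimed at the farthest documents, then refines their directions by weighted spherical k-means. Its consistency theorem concerns the scan, and needs documents close to every vertex. For fixed $\alpha$, such documents are exponentially rare in $K$.

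The clustering step uses all documents, but its justification is a symmetry argument: the topic directions are a fixed point of Lloyd's iteration. So are the opposite directions. Whether the objective is optimized by the topics was left unsettled.

As $\alpha\to\infty$ the documents become Gaussian, and the claim becomes the *simplex mean width conjecture*: among simplices inscribed in a sphere, the regular one has the largest mean width. This was proved only recently, by Mulgund (2026a). The known proofs (see also Mulgund, 2026b; Jin et al., 2026) use rotation invariance. The Dirichlet distribution lacks that invariance, and topic recovery requires the *orientation* of the optimal simplex as well as its shape.

We determine both for all $(K,\alpha)$ outside a compact set. Along the way we extend Mulgund's comparison of maxima to gamma variables, in every dimension, at all thresholds a fixed number of standard deviations above the mean.

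Moment methods also recover topics (Anandkumar et al., 2012), by optimizing a different criterion. Our subject is the criterion that the geometric algorithm uses.

Section 2 sets up the problem, Section 3 states the results, Section 4 applies them to documents, and Section 5 discusses what remains open. Proofs are in Appendix A.

## 2 Geometric topic modeling and mean width

**Background and related work.** In Latent Dirichlet Allocation (Blei et al., 2003), a document has proportions $\theta\sim\mathrm{Dir}_K(\alpha,\dots,\alpha)$ and draws its words from $\sum_k\theta_k\beta_k$. Put $X=\theta-\mathbf 1/K\in\mathbf 1^\perp$. For an equilateral topic simplex, the centered word distribution is a scaled isometric copy of $X$. For any affinely independent topics, the same is true after whitening.

Weighted spherical k-means chooses unit vectors $v_1,\dots,v_m\in\mathbf 1^\perp$ to minimize $\mathbb E\,|X|\min_k(1-\cos(v_k,X))$. Equivalently, it maximizes
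$$\Phi(v_1,\dots,v_m)=\mathbb E\max_k\langle v_k,X\rangle .$$
The topic directions are the unit vectors $v_k^*\propto e_k-\mathbf 1/K$.

Yurochkin and Nguyen (2016) and Yurochkin et al. (2019) apply symmetry arguments to ordinary k-means. Vinnikov and Shalev-Shwartz (2014) relate k-means to independent component analysis for sparse sources. For a single weighted sum of gamma variables, extremal tail probabilities were studied by Székely and Bakirov (2003).

**The gamma formulation.** Let $G_1,\dots,G_K$ be independent $\mathrm{Gamma}(\alpha,1)$ variables, and let
$$\mathcal U=\{u\in\mathbb R^K:\ |u|=1,\ \langle u,\mathbf 1\rangle=1\}.$$
The map $u=\sqrt{1-1/K}\,v+\mathbf 1/K$ identifies directions with $\mathcal U$ and sends $v_k^*$ to $e_k$. The vector $G/\sum_iG_i$ is Dirichlet and independent of $\sum_iG_i$. Hence the matrix $U$ with rows $u_k$ satisfies
$$\mathbb E\max_k(UG)_k=\alpha+\alpha\sqrt{K(K-1)}\;\Phi(v_1,\dots,v_m).\tag{1}$$

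For $m=K$ we have $UU^\top\succeq\mathbf 1\mathbf 1^\top/K$, so Theorem 2.1 of Mulgund (2026a) gives the following.

**Gaussian comparison.** *Let $Z$ be standard Gaussian in $\mathbb R^K$, and let $U$ have $K$ rows in $\mathcal U$. Then $\max UZ$ is stochastically dominated by $\max Z$, and the laws agree only if $U$ is orthogonal.*

## 3 Geometric recovery of the topic directions

### 3.1 Coverage by half-spaces

The *capacity* of $f:\mathbb R^n\to[0,\infty)$ is
$$\operatorname{Cap}f=\inf_{\lambda\in\mathbb R^n}\int f(x)e^{\langle\lambda,x\rangle}dx .$$
Let $p$ be the density of $(G_1-\alpha)/\sqrt\alpha$, let $\gamma_s$ be the $N(0,s^2)$ density, and let $1_b$ be the indicator of $(-\infty,b]$. Define
$$\varrho_s=\inf_{b>0}\frac{\operatorname{Cap}(p1_b)}{\operatorname{Cap}(\gamma_s1_b)}.\tag{2}$$

**Proposition 1.** Let $\alpha\ge1$ and $s>0$. Every convex body $D\subset\mathbb R^n$ with $0$ in its interior satisfies
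$$\operatorname{Cap}(p^{\otimes n}1_D)\ge\varrho_s^{\,n}\operatorname{Cap}(\gamma_s^{\otimes n}1_D).$$

The constant is approached by truncated orthants parallel to the axes. This is where the orientation of the topics enters. The next result says which orthants are extremal.

**Proposition 2.** There is an absolute constant $A$ such that, for all $\alpha\ge1$ and $b\ge A$, the infimum in (2) is attained at $b$ for some $s$.

**Theorem 1.** Let $K\ge2$, $\alpha\ge1$ and $c\ge\alpha+A\sqrt\alpha$. For all $u_1,\dots,u_K\in\mathcal U$,
$$\mathbb P\big(\max_k\langle u_k,G\rangle\le c\big)\ge\mathbb P(G_1\le c)^K .$$

Thus $K$ such half-spaces cover the most mass when they face the topics.

### 3.2 Topic directions as the global optimum

Our main result is the following.

**Theorem 2.** There is an absolute constant $K_0$ such that, if $K\ge2$, $\alpha>0$ and $\max\{K,\alpha,1/\alpha\}\ge K_0$, then all unit vectors $v_1,\dots,v_K\in\mathbf 1^\perp$ satisfy
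$$\Phi(v_1,\dots,v_K)\le\Phi(v_1^*,\dots,v_K^*).$$
Equality holds only for permutations of the topic directions.

For $\alpha\le 1$ the number of directions need not be given. Let $g=\Phi(v_1^*,\dots,v_K^*)-\Phi(v_1^*,\dots,v_{K-1}^*)$ be the loss from dropping one topic.

**Theorem 3.** For each $\delta\in(0,1/2]$ there is $K_\delta$ with the following property. Let $K\ge2$, $\alpha\le1$, $K/\alpha\ge K_\delta$ and $\Lambda\in[\delta g,g/2]$. Then
$$\Phi(v_1,\dots,v_m)-\Lambda m$$
is maximized, over all $m\ge1$ and all directions, exactly by the $K$ topic directions.

**Remark.** No penalty above $g$ can work. For large $K$, Theorem 3 shows that each missing direction costs at least $g/2$, while each surplus direction gains only $o(g)$.

## 4 Spherical k-means for documents

Suppose we observe word frequencies $\bar w_1,\dots,\bar w_M$ of independent documents, each with at least $N$ words. Consider the following estimator.

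1. Compute the sample mean $\hat C$ and covariance. Obtain $\hat\Sigma$ by zeroing the eigenvalues below $\min(M,N)^{-1/3}$, and put $\hat K=\operatorname{rank}\hat\Sigma+1$.
2. Whiten the centered documents with $\hat\Sigma$. Let $\hat v_1,\dots,\hat v_{\hat K}$ be a global optimum of weighted spherical k-means in the range of $\hat\Sigma$.
3. Obtain $\hat\alpha$ by equating the sample skewness along $\hat v_1$ to
$$\frac{2(\hat K-2)\sqrt{\hat K\alpha+1}}{(\hat K\alpha+2)\sqrt{\hat K-1}}.$$
4. Output $\hat\beta_k=\hat C+\sqrt{(\hat K-1)(\hat K\hat\alpha+1)}\;\hat\Sigma^{1/2}\hat v_k$.

**Corollary 1.** Fix $K\ge3$ affinely independent topics, with $(K,\alpha)$ as in Theorem 2. If $M,N\to\infty$ at any relative rate, then $\mathbb P(\hat K=K)\to1$, and $\hat\beta_k\to\beta_k$ in probability up to relabeling.

**Remark.** Some growth of $N$ is necessary. Take three single-word topics and $N=2$. A centered document lies either at a vertex, with some probability $q<1$, or at an edge midpoint, which is half as far from the center. Rotating the topic directions by a small angle $a>0$ gives an objective proportional to $2q\cos a+(1-q)\cos(\pi/3-a)$. This exceeds its value at $a=0$.

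## 5 Discussion

Angular clustering identifies the topics at every level of mixing once there are enough of them. We conjecture that Theorem 2 holds for all $K$ and $\alpha$. Our proof leaves a compact set of parameters open, and we have not computed $K_0$ or $A$. Extending Theorem 1 to all thresholds and all shapes would give the inequality on that set. The results concern global optima, and do not show that Lloyd's iteration reaches them.

## A Proofs of main theorems

Below, $c$ and $C$ denote positive constants, absolute unless stated otherwise.

### A.1 Comparison of capacities

We replace one coordinate at a time, in the style of Gurvits (2008). The reduction to half-lines is in the spirit of Fradelizi and Guédon (2004). We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave.

Suppose $f$ on $\mathbb R$ is bounded below by a positive constant near $0$ and has a finite Laplace transform. Then its capacity is attained at a unique $\lambda$. The density $fe^{\lambda x}/\operatorname{Cap}f$ has mean zero, and we call it the *centered tilt*. By the envelope theorem, $\partial_b\log\operatorname{Cap}(f1_b)$ is the value at $b$ of the centered tilt of $f1_b$, wherever $f$ is continuous. Write $\gamma=\gamma_s$.

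The first lemma is a form of the centered Gaussian correlation inequality (Szarek and Werner, 1999; Nakamura and Tsuji, 2025; Mulgund, 2026a). We include a short proof.

**Lemma 1.** For unit vectors $u_k$ and $b_k>0$, the polyhedron $D=\bigcap_k\{\langle u_k,x\rangle\le b_k\}$ satisfies
$$\operatorname{Cap}(\gamma^{\otimes n}1_D)\ge\prod_k\operatorname{Cap}(\gamma1_{b_k}).$$

*Proof.* Let $h$ be bounded, log-concave and positive near $0$. Let $q,q^0$ be the centered tilts of $\gamma h1_b$ and $\gamma1_b$. Their ratio is log-concave, so $\{q>q^0\}$ is an interval. It cannot contain $b$, since a single sign change would make the means differ. Hence $q(b)\le q^0(b)$. Integrating from $b$ to $\infty$ gives
$$\operatorname{Cap}(\gamma h1_b)\ge\operatorname{Cap}(\gamma h)\operatorname{Cap}(\gamma1_b).$$

Now add the half-spaces one at a time. Rotate the new normal to $e_1$, fix $\lambda_2,\dots,\lambda_n$, and integrate out $x_2,\dots,x_n$ over the previous polyhedron. This produces such a function $h$, and the lemma follows by induction. ∎

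**Lemma 2.** If $h$ is log-concave, compactly supported and positive near $0$, then $\operatorname{Cap}(ph)\ge\varrho_s\operatorname{Cap}(\gamma h)$.

*Proof.* Capacity is continuous along decreasing sequences with finite Laplace transforms. Using the Lipschitz upper envelopes of $\log h$, it therefore suffices to treat $e^{w}1_L$, with $w$ concave and Lipschitz. On $[0,1]\times(0,L]$ put
$$\Psi(t,b)=\log\operatorname{Cap}(pe^{tw}1_b)-\log\operatorname{Cap}(\gamma e^{tw}1_b).$$
The substitution $x=by$ shows that $\operatorname{Cap}(f1_b)\sim e\,b\,f(0)$ as $b\downarrow0$, uniformly for these functions $f$. So $\Psi$ extends continuously to $b=0$, with a value independent of $t$. In particular, $\Psi\ge\log\varrho_s$ when $t=0$ or $b=0$.

Fix $\epsilon>0$, and suppose $\Psi+\epsilon t$ has a minimum with $t,b>0$. Let $q,q^0$ be the corresponding centered tilts for $p$ and $\gamma$. Then
$$q(b)\le q^0(b),\qquad \int w\,(q-q^0)\le-\epsilon .$$
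On the support of $q$, the function $\log(q/q^0)$ has a convex derivative, because $(\log p)''$ is nondecreasing. It therefore increases, decreases, and increases again, with some phases possibly absent. It is nonpositive on the last phase, since $q(b)\le q^0(b)$. Thus $\{q>q^0\}$ is a bounded interval.

Subtract from $w$ its chord over this interval. The integral is unchanged, because the masses and means agree, and the integrand becomes nonnegative. This is a contradiction. Hence $\Psi(1,L)+\epsilon\ge\log\varrho_s$ for every $\epsilon>0$. ∎

*Proof of Proposition 1.* Put $f_j=(\gamma^{\otimes j}\otimes p^{\otimes(n-j)})1_D$. Fix $\lambda$, and integrate $f_{j-1}e^{\langle\lambda,x\rangle}$ over all coordinates except the $j$th. The result is $p(x_j)h(x_j)e^{\lambda_jx_j}$, with $h$ as in Lemma 2. Its integral is at least $\varrho_s\operatorname{Cap}(\gamma h)\ge\varrho_s\operatorname{Cap}f_j$. Hence $\operatorname{Cap}f_{j-1}\ge\varrho_s\operatorname{Cap}f_j$. ∎

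### A.2 Extremal thresholds

Put $\omega=\alpha^{-1/2}\in(0,1]$. The value $\omega=0$, and a subscript $0$, refer to the standard normal density $\varphi$. We have
$$(\log p)'(x)=-\frac{x+\omega}{1+\omega x},\qquad p(x)\le\min\{1,e^{1-|x|}\}.\tag{3}$$
Here we used that a log-concave density of variance one is at most one. Stirling's and Taylor's formulas, together with (3) for $|x|>\omega^{-1/4}$, give
$$p(x)=\varphi(x)\Big(1+\frac\omega3(x^3-3x)\Big)+O(\omega^2e^{-|x|/2}).\tag{4}$$

*Proof of Proposition 2.* Let $\kappa(b)=-\log\operatorname{Cap}(p1_b)$. Let $q=pe^{\lambda x+\kappa}1_b$ be the centered tilt, with $\lambda>0$, variance $v$, and endpoint density $\rho=q(b)$. Differentiation gives $\kappa'=-\rho$ and $\lambda'=-b\rho/v$. Integrating the identity $((1+\omega x)q)'=(\lambda(1+\omega x)-x)q$ against $1$ and $x$ gives
$$\lambda=(1+\omega b)\rho,\qquad(1-\omega\lambda)v=1-\lambda b.$$
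Consequently $(\log\rho)'=-(\omega+b/v)/(1+\omega b)$. We must locate the minimum of
$$R_s(b)=\kappa_0(b/s)-\kappa(b).$$

*Step 1: at most one distant local minimum.* At a critical point of $R_s$, the identities above show that $R_s''$ has the sign of $s^{-2}-Q(b)$, where
$$Q(b)=\frac{(1-b\rho)(\omega/b+1/v)}{1+\omega b}.$$
When $\lambda b<1$ this factors as
$$Q(b)=\frac1{1+\omega b}\Big(1+\omega\big(\tfrac1b-2\lambda\big)\Big)\Big(1+\frac{\omega b^2\rho}{1-\lambda b}\Big).$$

Both $\lambda$ and $\kappa$ decrease to $0$ as $b\to\infty$, uniformly in $\omega\in[0,1]$ by Dini's theorem. Hence $\rho\le Ce^{-b/2}$ for large $b$, and $v\to1$ uniformly. Beyond an absolute $b_1$ we then have $2|\lambda'|<b^{-2}$, and both $(\log\lambda)'$ and $(\log\rho)'$ are at most $-1/2$. Enlarging $b_1$, all three factors of $Q$ are positive and strictly decreasing there.

At a local minimum beyond $b_1$ we have $Q\le s^{-2}$, so every later critical point is a strict local minimum. Two minima would enclose a maximum. Thus $R_s$ has at most one local minimum in $(b_1,\infty)$.

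*Step 2: this minimum is global.* Let $0<b\le b_1$. By (4), and because $p\ge c$ on $[-1/2,b_1]$, every $\lambda\ge0$ satisfies
$$\int_{-\infty}^b|p-\varphi|e^{\lambda x}\le C\omega\int_{-1/2}^be^{\lambda x}\le C\omega\int_{-\infty}^bpe^{\lambda x}.$$
Therefore $\kappa(b)\le\kappa_0(b)+C\omega$. Also $y\rho_0(y)=1-v_0(y)$ is positive, continuous, and tends to $1$ as $y\downarrow0$. So $\kappa_0(b/s)-\kappa_0(b)\ge c\log s$ for $s\ge1$. For a suitable absolute $C_0$, it follows that
$$R_s\ge0\text{ on }(0,b_1]\quad\text{whenever } s\ge s_0:=e^{C_0\omega}.$$

As $b\to\infty$, $R_s(b)$ tends to $0$ from below. Indeed $\kappa(b)\ge\int_b^\infty p$, while $\kappa_0$ has Gaussian decay. Thus, for $s\ge s_0$, $R_s$ has a unique global minimizer $b(s)>b_1$.

These minimizers are locally bounded in $s$, so uniqueness makes $b(s)$ continuous. Moreover $b(s)\to\infty$, because $R_s\to\infty$ on compact sets as $s\to\infty$. Hence every $b\ge b(s_0)$ is a global minimizer for some $s$.

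*Step 3: $b(s_0)$ is bounded.* By Step 1, we have $b(s_0)<b_3$ whenever $b_1<b_2<b_3$ and
$$R_{s_0}(b_2)<\min\{0,R_{s_0}(b_3)\}.\tag{5}$$
For each $\omega>0$ such points exist, and they also serve for nearby $\omega$.

The centered tilt of $\varphi1_b$ has third moment $\rho_0(v_0-b^2)$. So (4) gives, for fixed $b$,
$$\lim_{\omega\downarrow0}\frac{R_{s_0}(b)}\omega=\rho_0(b)\Big(C_0b-\frac{b^2-v_0(b)}3\Big).$$
This limit also tends to $0$ from below as $b\to\infty$. Thus one pair $b_2,b_3$ satisfies (5) for all small $\omega$. Compactness of $[0,1]$ finishes the proof. ∎

*Proof of Theorem 1.* Let $\mu=\mathbb E[G_1\mid G_1\le c]\le\alpha$. Put
$$\xi_i=(G_i/\mu-1)/\omega,\qquad b=(c/\mu-1)/\omega\ge A.$$
The density of $\xi_i$ has the form $a\,p(x)e^{\lambda x}$. Its restriction to $(-\infty,b]$ is centered, so $\mathbb P(G_1\le c)=a\operatorname{Cap}(p1_b)$. Since $U\mathbf 1=\mathbf 1$, the event in the theorem is $\{\max U\xi\le b\}$.

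Intersect this event with $[-L,L]^K$, and choose $s$ by Proposition 2. By Proposition 1 and Lemma 1, its probability is at least
$$a^K\varrho_s^K\operatorname{Cap}(\gamma_s1_b)^K\operatorname{Cap}(\gamma_s1_L)^{2K}=\mathbb P(G_1\le c)^K\operatorname{Cap}(\gamma_s1_L)^{2K}.$$
Let $L\to\infty$. ∎

### A.3 Theorem 2 for $\alpha\ge1$ and large $K$

Theorem 1 controls the thresholds above $A$. We show that a strict gain at high thresholds outweighs any loss at low ones. The gain is proportional to $\omega$, so the loss must be bounded with the same factor.

Let $Y=(G-\alpha\mathbf 1)/\sqrt\alpha$. For $u\in\mathcal U$ put $\varepsilon(u)=\min_i|u-e_i|$, and note that
$$1-\sum_iu_i^3=\sum_iu_i^2(1-u_i)\ge1-\max_iu_i=\varepsilon(u)^2/2.\tag{6}$$
All $o(1)$ terms refer to $K\to\infty$, uniformly in $\omega$ and $U$. Put $\eta=e^{-\sqrt K}$, so that powers of $K$ are $\eta^{o(1)}$.

Define $z$ by $I(z)=\sqrt K$, where
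$$I(y)=\int_1^y\frac{x+\omega}{1+\omega x}\,dx.$$
Then $K^{1/4}\le z\le\sqrt K+1$. Since $I'(y)/y$ decreases, $yI'(y)\le3I(y)$ for $y\ge2$. By (3), the density and the tail of $Y_1$ at $z(1+o(1))$ both equal $\eta^{1+o(1)}$. This persists if $\omega$ is multiplied by $1+o(1)$. The Gaussian density and tail there are at most $\eta^{1+o(1)}$.

Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,z]$ and has
$$\psi'''=K^{-2}\big(1_{(z,z+K]}-1_{(z+K,z+2K]}\big).$$
Then $0\le\psi'\le1$ and $0\le\psi''\le1$.

**Lemma 3.** For $u\in\mathcal U$, $\ \mathbb E\psi(Y_1)-\mathbb E\psi(\langle u,Y\rangle)\ge\omega\,\eta^{1+o(1)}\varepsilon(u)^2$.

*Proof.* We interpolate between infinitely divisible laws, as in Houdré et al. (1998). The Lévy process with time-one law $aY_1$ has generator
$$\psi\mapsto\tfrac{a^2}2\,\mathbb E\psi''(\cdot+\omega a\zeta),$$
where $\zeta$ is a product of independent $\mathrm{Gamma}(2,1)$ and $\mathrm{Beta}(1,2)$ variables. This is Taylor's formula applied to the gamma Lévy measure $\alpha e^{-x}dx/x$.

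Let $S_t$ be the independent sum of the process for $Y_1$ at time $t$ and the process for $\langle u,Y\rangle$ at time $1-t$. Then
$$\frac d{dt}\mathbb E\psi(S_t)=\frac\omega2\sum_iu_i^2\int_{u_i}^1\mathbb E\big[\zeta\,\psi'''(S_t+\omega a\zeta)\big]\,da .$$
With $S=S_t+\omega a\zeta$, the expectation is at least
$$K^{-2}\big(\mathbb E[\zeta;S>z]-2\,\mathbb E[\zeta;S>K]\big).$$

Since $\mathbb Ee^{S_t/2}\le C$, we have $\mathbb E[\zeta;S>K]\le Ce^{-K/2}$ for all $t$.

For $t\ge1-1/K$, the first summand of $S_t$ exceeds $z+2$ with probability $\eta^{1+o(1)}$. Independently, with probability at least $c$, the second summand exceeds $-1$ and $\zeta\in[1/2,1]$. Hence $\mathbb E[\zeta;S>z]\ge\eta^{1+o(1)}$ for these $t$. Integrate in $t$ and use (6). ∎

For $x\in\mathbb R^K$, decompose
$$\max x=A+\chi(\max x)+\sum_k\psi(x_k)-\ell(x),$$
where
$$\chi(y)=(y-A)_+-\psi(y),\qquad\ell(x)=(A-\max x)_++\sum_k\psi(x_k)-\psi(\max x)\ge0 .$$
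The function $\chi$ is nondecreasing and vanishes below $A$, so Theorem 1 applies to it. With $\varepsilon=\max_k\varepsilon(u_k)$, Lemma 3 then yields
$$\mathbb E\max Y-\mathbb E\max UY\ \ge\ \omega\,\eta^{1+o(1)}\varepsilon^2+\mathbb E\ell(UY)-\mathbb E\ell(Y).\tag{7}$$
The Gaussian comparison gives
$$\mathbb E\ell(UZ)\ge\mathbb E\ell(Z),\tag{8}$$
because $(A-y)_+-\psi(y)$ is nonincreasing and each $(UZ)_k$ is standard normal.

To transfer (8) to $Y$, put $\nu=p^{\otimes K}-\varphi^{\otimes K}$ and $r(x)=C\omega K(1+\|x\|_\infty)^3$. Then
$$\nu\ge-r\varphi^{\otimes K},\qquad|\nu|\le r\,(p^{\otimes K}+\varphi^{\otimes K}).\tag{9}$$
These bounds are trivial where $r\ge1$. Elsewhere they follow by expanding $\log(p/\varphi)$.

Let $\mathcal E$ be the set where $\max x\le A+1$ or two coordinates exceed $z-1$. The function $\ell$ vanishes within sup-distance one of the complement of $\mathcal E$. Under both $p^{\otimes K}$ and $\varphi^{\otimes K}$, the set $\mathcal E$ has mass at most $\eta^{2+o(1)}$. By (3), this remains true after weighting by any fixed power of $1+\|x\|_\infty$.

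*Case 1: $\varepsilon\ge K^{-4}$.* Put $\tau=\min\{1,C\omega K^4\}$. Splitting at $\|x\|_\infty=K$ and using (8) and (9),
$$\mathbb E\ell(UY)\ge(1-\tau)\mathbb E\ell(UZ)-\omega e^{-K}\ge\mathbb E\ell(Z)-\omega\,\eta^{2+o(1)}.$$
Also $\mathbb E\ell(Y)\le\mathbb E\ell(Z)+\omega\,\eta^{2+o(1)}$ by (9). So the right side of (7) is positive.

*Case 2: $\varepsilon<K^{-4}$, and two rows have the same nearest vertex.* Since $p\le1$, the expected gap between the two largest coordinates of $Y$ is at least $1/(4K^2)$. Omitting a vertex therefore loses at least $1/(4K^3)$. Moving the rows by $\varepsilon$ regains at most $\varepsilon\,\mathbb E|Y|\le K^{-7/2}$, so the inequality is strict.

*Case 3: $0<\varepsilon<K^{-4}$, and the nearest vertices are distinct.* Reorder the rows so that $U=I+E$, where the rows of $E$ have norm at most $\varepsilon$. By (7) and (8), it suffices to prove
$$\Big|\int\big(\ell(x+Ex)-\ell(x)\big)\,\nu(x)\,dx\Big|\le\omega\,\eta^{2+o(1)}\varepsilon^2.\tag{10}$$
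The rows of $E$ sum to zero, and $\ell$ and $\nu$ are symmetric. Hence the linear Taylor term integrates to
$$\operatorname{tr}E\int\partial_1\ell(x)\,(x_1-x_2)\,\nu(x)\,dx.$$
This satisfies the bound, since $|E_{kk}|\le\varepsilon^2/2$ and $\nabla\ell$ vanishes off $\mathcal E$.

Put $d=\varepsilon|x|$. The Taylor remainder is at most $Kd^2$, except on the slabs $|x_i-x_j|\le2d$ and $|x_i-A|\le d$, where it is at most $CKd$.

On $\{\|x\|_\infty\le K\}$ we have $d\le\varepsilon K^{3/2}<1$, so the remainder vanishes off $\mathcal E$. Within $\mathcal E$, each slab has mass at most $\varepsilon\eta^{2+o(1)}$ under either product density. To see this, integrate $x_i$ first. If it is one of the two high coordinates, its density is at most $\eta^{1+o(1)}$. Otherwise its density is at most one, and the remaining coordinates supply the small factor.

On the shell $n<\|x\|_\infty\le n+1$, with $n\ge K$, the same argument and (3) bound the contribution by $\omega\varepsilon^2n^{C}e^{-n}$. Summing over $n$ proves (10). ∎

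### A.4 The sparse regime: Theorem 3

We use a dual certificate of the kind familiar from linear relaxations of clustering (Awasthi et al., 2015). Let $G_{(1)}>G_{(2)}$ be the two largest coordinates. For $t\in[1/2,1-\delta]$ define
$$\Pi=tG_{(1)}+(1-t)G_{(2)},\qquad J(u)=\mathbb E(\langle u,G\rangle-\Pi)_+ .$$

**Lemma 4.** If $\alpha\le1$ and $K/\alpha\ge K_\delta$, then $J(u)<J(e_1)$ for all $u\in\mathcal U\setminus\{e_1,\dots,e_K\}$.

*Proof of Theorem 3.* For any $m$ rows, Lemma 4 gives
$$\mathbb E\max UG\le\mathbb E\Pi+\sum_kJ(u_k)\le\mathbb E\Pi+mJ(e_1).$$
Equality in the second step forces every row to be a vertex. Since $G_{(2)}<\Pi<G_{(1)}$, equality in the first step then holds exactly when each vertex occurs once.

Finally, $J(e_1)=(1-t)\mathbb E(G_{(1)}-G_{(2)})/K$. Under (1), this corresponds to $\Lambda=(1-t)g$. ∎

It remains to prove Lemma 4. Let $f$ and $\bar F$ be the density and tail of $G_1$. Put $\bar y=\min(y,1)$ and $\sigma=\min(\alpha,1/K)$. For $\alpha\le1$ we have $f(y)\asymp\alpha y^{\alpha-1}e^{-y}$. The hazard rate $f/\bar F$ is at least $1$, and is at most $2$ on $[1,\infty)$. It follows that
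$$\bar F(y)\ge\frac{c\alpha e^{-y}}{1+y},\qquad\bar yf(y)\le C\min\{\alpha,\bar F(y)\},\qquad\mathbb E\min(G_1,G_2)\le C\alpha^2.\tag{11}$$
Moreover,
$$J(e_1)\ge\delta\int_1^\infty\bar F(1-\bar F)^{K-1}\ge\frac{\delta\,\mathbb P(G_{(1)}>1)}{2K}\ge c\delta\sigma.\tag{12}$$

**Lemma 5.** Let $T=\sum_jw_j\xi_j$, where the $\xi_j$ are independent copies of $G_1$ conditioned on $G_1\le y$. Suppose $|w|\le1$ and $|\sum_jw_j|\le a$. Then
$$\mathbb ET^4\le C\bar y^4\Big(\alpha\sum_jw_j^4+\alpha^2(1+a^4)\Big).$$
If $0\le\lambda\le2$ and $\lambda\max_jw_j\le1-\tau$ with $\tau\in(0,1)$, then also $\mathbb E\,T^2e^{\lambda T}\le C_{a,\tau}\,\alpha\bar y^2$.

*Proof.* Consider the density proportional to $x^{\alpha-1}e^{-rx}$ on $[0,y]$, with $r\ge\tau$. Its $k$th moment is at most $C_{k,\tau}\alpha\bar y^k$, as one sees by removing either the exponential factor or the truncation. Taking $r=1$ and expanding $T$ about its mean gives the first bound.

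The cumulant generating function $L$ of $\xi_j$ satisfies $L'(0)\le C\alpha\bar y$, and $L''\le C_\tau\alpha\bar y^2$ on $(-\infty,1-\tau]$. Hence $\sum_jL(\lambda w_j)$ is bounded, and its first two derivatives in $\lambda$ are $O(\alpha\bar y)$ and $O(\alpha\bar y^2)$. This gives the second bound. ∎

*Proof of Lemma 4.* Constants may depend on $\delta$. Suppose there are counterexamples with $K/\alpha\to\infty$. Along a subsequence, either $K\alpha\to\infty$, or $K\alpha$ is bounded and $\alpha\to0$. We may also assume that $\varepsilon=\varepsilon(u)$ either tends to zero or stays away from zero.

*Case 1: $\varepsilon\to0$.* Say $u_1=1-\varepsilon^2/2$. Let $H=\max_{j\ge2}G_j$, attained at $j^*$. Fix a constant $B\ge1$, and put
$$\Delta=\sum_{j\ge2}u_jG_j-\tfrac12\varepsilon^2\min(G_1,B)\ \ge\ \langle u,G\rangle-G_1.$$
The variable $G_1-\Pi$ has the sign of $G_1-H$, and modulus at least $\delta|G_1-H|$. Using symmetry and $\sum_{j\ge2}u_j=\varepsilon^2/2$, we obtain
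$$J(u)-J(e_1)\le-\tfrac12\varepsilon^2\,\mathbb E[\min(G_1,B)-G_2;\,G_1>H]+\mathbb E\big[|\Delta|;\ \delta|G_1-H|\le|\Delta|\big].\tag{13}$$

We claim that the last term is at most $C\varepsilon^2\sigma(\alpha+o(1))$, with $C$ independent of $B$. Let $T=\varepsilon^{-1}\sum_{j\ne1,j^*}u_jG_j$. Given $H$ and $j^*$, Lemma 5 applies to $\pm T$ with $y=H$, $a=2$ and $\lambda=1/2$.

First suppose $|\Delta|>\delta\max(G_1,H)/2$. For small $\varepsilon$ this forces $|\Delta|\le2\varepsilon|T|$ and $|T|\ge\delta H/(4\varepsilon)$. Use the fourth moment bound when $H<1$ and the exponential bound when $H\ge1$. The contribution is at most
$$C\varepsilon^4\alpha\,\mathbb Ee^{-2H}\le C\varepsilon^4\sigma,$$
by (11) and $\mathbb E\bar F(H)=1/K$.

Otherwise $H/2\le G_1\le2H$, and
$$|\Delta|\le w:=\varepsilon|T|+|u_{j^*}|H+\varepsilon^2B\bar H.$$
Integrating over $G_1$ bounds this contribution by $C\,\mathbb E[f(H)w^2e^{w/\delta}]$. Bound $w$ by three times its largest summand. Since $j^*$ is uniform and independent of $H$,
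$$\mathbb E[w^2e^{w/\delta}\mid H]\le C\varepsilon^2\big((\alpha+o(1))\bar H^2+H^2e^{H/2}/K\big).$$
By (11), $\mathbb Ef(H)\bar H^2\le C\sigma$. Also
$$\mathbb Ef(H)H^2e^{H/2}\le C\alpha\,\mathbb E\bar H\le C\alpha K\sigma.$$
This proves the claim.

If $K\alpha\to\infty$, then $G_{(1)}\to\infty$ in probability, and the first expectation in (13) is at least $(B-1-o(1))/K$. A large fixed $B$ makes the right side of (13) negative.

If $K\alpha$ is bounded, that expectation is at least $c\sigma-C\alpha^2=(c-o(1))\sigma$. The last term is $o(\varepsilon^2\sigma)$, so the right side is again negative.

In the remaining cases $\max_iu_i\le1-c_0$ for a fixed $c_0\in(0,1)$.

*Case 2: $K\alpha\to\infty$.* Put $\lambda=1+c_0/2$, and fix $\tau\in(0,c_0/2)$ with $\lambda'=\lambda(1-2\tau)>1$. Condition on $y=G_{(2)}$ and on the indices $i,j$ of the two largest coordinates. Then
$$\langle u,G\rangle-\Pi\le(u_i-\tfrac12)D+(u_i+u_j-1)y+T.$$
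Here $D=G_{(1)}-y$ is stochastically dominated by a standard exponential, and $T$ is as in Lemma 5 with $a=3$. At most $\tau^{-2}$ entries of $u$ exceed $\tau$. There are three possibilities.

- If $u_i,u_j\le\tau$, Lemma 5 bounds the conditional mean of the positive part by $C\alpha e^{-\lambda'y}$. For $1<r<\lambda'$, (11) gives $e^{-\lambda'y}\le C(\bar F(y)/\alpha)^r$. Since $\bar F(G_{(2)})\sim\mathrm{Beta}(2,K-1)$, the contribution is $O(\alpha(K\alpha)^{-r})=o(1/K)$.
- Exactly one of $u_i,u_j$ exceeds $\tau$ with probability $O(1/K)$. The positive part is then at most $(D+T-\tau y)_+$. Its mean tends to zero, since $D+T$ is bounded in $L^2$ and $y\to\infty$ in probability.
- Both exceed $\tau$ with probability $O(K^{-2})$. This contributes $O(K^{-2}\log K)$.

Thus $J(u)=o(1/K)$, which is less than $J(e_1)$ by (12).

*Case 3: $K\alpha$ is bounded.* Now $J(e_1)\ge c\alpha$, with constants depending on the bound. Fix a small $\tau$, and let $S=\sum_{|u_j|\le\tau}u_jG_j$. Conditioning on $G_{(1)}$ and its index, Lemma 5 gives
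$$\mathbb E[S^4\mid G_{(1)}]\le C\,G_{(1)}^4\big(\tau^2(\alpha+1/K)+C_\tau\alpha^2\big).$$
Since $\mathbb EG_{(1)}\le K\alpha$, it follows that
$$\mathbb E(S-\sqrt\tau\,G_{(1)})_+\le C\sqrt\tau\,\alpha+o(\alpha).$$
At most $\tau^{-2}$ coordinates remain. By (11), all but the largest of them have total mean $O_\tau(\alpha^2)$. Therefore
$$J(u)\le\sum_i\mathbb E(u_iG_i+\sqrt\tau\,G_{(1)}-\Pi)_++C\sqrt\tau\,\alpha+o(\alpha).$$

Because $\Pi\ge G_{(1)}/2$, the $i$th integrand vanishes unless $G_{(1)}\le4G_i$. It is thus at most $(aG_i-\Pi)_+$, with $a=u_i+4\sqrt\tau\le1$. By convexity in $a$,
$$(aG_i-\Pi)_+\le(2a-1)_+(G_i-\Pi)_+.$$
At most nine indices have $a>1/2$, and $(2u_i-1)_+\le(1-c_0^2)u_i^2$. Hence
$$J(u)\le\big(1-c_0^2+C\sqrt\tau+o(1)\big)J(e_1).$$
For small $\tau$ this is the final contradiction. ∎

### A.5 Fixed $K$ and large $\alpha$

For $K=2$ there are only two directions and Theorem 2 is immediate. Fix $K\ge3$, and let constants depend on $K$. Write $W_\omega(U)=\mathbb E\max UY$ on the compact manifold $\mathcal U^K$. Let $\mathcal O\subset\mathcal U^K$ be the group of orthogonal matrices fixing $\mathbf 1$. By (4),
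$$W_\omega(U)-W_\omega(I)=W_0(U)-W_0(I)+\omega\big(T(U)-T(I)\big)+O(\omega^2\|U-I\|^2),\tag{14}$$
where $\|\cdot\|$ is the Frobenius norm and
$$T(U)=\tfrac13\sum_i\mathbb E\big[(Z_i^3-3Z_i)\max UZ\big].$$
The error is quadratic in $U-I$ by the symmetry and slab argument used for (10). Near $I$, both $W_0$ and $T$ are smooth, by a change of variables. By symmetry, their gradients on $\mathcal U^K$ vanish at $I$.

*The cubic term selects the orientation.* The cubic Taylor term of $a\mapsto\mathbb E\max(Z+a)$ is symmetric and invariant under shifts along $\mathbf 1$. It therefore equals $c_*\sum_k(a_k-\bar a)^3$, where $\bar a$ is the mean of $a$. Applying $\partial_1\partial_2\partial_3$ gives
$$\frac{12c_*}{K^2}=\int\varphi(y)^3\,\mathbb P(Z_1\le y)^{K-3}dy>0.$$
For $O\in\mathcal O$ with rows $o_k$, (6) now yields
$$T(O)-T(I)=2c_*\Big(\sum_{k,i}o_{ki}^3-K\Big)\le-c_*\sum_k\varepsilon(o_k)^2.\tag{15}$$

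*The Gaussian term selects the shape.* A tangent vector to $\mathcal U^K$ at $I$ is a matrix $E$ with zero diagonal and zero row sums. The second-order term of $W_0$ is a multiple of $\|E\|^2$, plus a positive multiple of
$$\sum_{k<l}\mathbb E\big[\langle E_k-E_l,Z\rangle^2\mid Z_k=Z_l=\max Z\big].$$
Given a tie at level $y$, the other variables $y-Z_j$ are independent, with some mean $\mu>0$ and variance $v$. The sum is therefore an average over $y$ of
$$v\big((K-1)\|E\|^2-|E^\top\mathbf 1|^2\big)+\mu^2\big(\|E\|^2-\operatorname{tr}E^2\big).$$

The full second-order term vanishes for antisymmetric $E$, by rotation invariance. It must therefore equal
$$-c_1\|E+E^\top\|^2-c_2|E^\top\mathbf 1|^2,\qquad c_1,c_2>0.$$
Its kernel is exactly the tangent space of $\mathcal O$. Since $W_0(UO)=W_0(U)$ for $O\in\mathcal O$,
$$W_0(U)-W_0(I)\le-c\operatorname{dist}(U,\mathcal O)^2\quad\text{near }\mathcal O.\tag{16}$$

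*Conclusion.* Suppose $\omega\to0$ along matrices $U$ that are not permutations and satisfy $W_\omega(U)\ge W_\omega(I)$. By (14) and the Gaussian comparison, any limit point lies in $\mathcal O$ and has $T\ge T(I)$. By (15) it is a permutation, so we may assume $U\to I$.

Let $O\in\mathcal O$ be nearest to $U$, and put $d=\|U-O\|$ and $e=\|O-I\|$. Then $|T(U)-T(O)|\le Cd(d+e)$. By (14)–(16),
$$W_\omega(U)-W_\omega(I)\le-cd^2-c\omega e^2+C\omega d(d+e)+C\omega^2(d+e)^2.$$
This is negative for small $\omega$, a contradiction.

*Proof of Theorem 2.* Section A.3 and Theorem 3 with $m=K$ cover all $\alpha$ when $K$ is large. For the finitely many remaining $K$, Theorem 3 covers small $\alpha$, and this section covers large $\alpha$. ∎

### A.6 Consistency for documents

*Proof of Corollary 1.* The mean squared distance between $\bar w_m$ and its word distribution is at most $1/N$. The sample covariance is therefore within $O_P(\min(M,N)^{-1/2})$ of the covariance of the word distributions, which has rank $K-1$. So $\hat K$, the whitening map and its range are consistent.

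The whitened word distribution is an isometric copy of $\sqrt{K(K\alpha+1)}\,X$. The empirical objective is Lipschitz in the directions and in the data, so it converges uniformly to the corresponding multiple of $\Phi$. Compactness and Theorem 2 give convergence of the $\hat v_k$ to the topic directions.

Along a topic direction, the whitened law is a standardized $\mathrm{Beta}(\alpha,(K-1)\alpha)$. Its skewness is the expression in Step 3, which is strictly decreasing in $\alpha$. Hence $\hat\alpha\to\alpha$. The whitened vertices have norm $\sqrt{(K-1)(K\alpha+1)}$, which proves the claim. ∎
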